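\documentclass{llncs}

\usepackage{amsmath,amssymb,stmaryrd,mathrsfs,booktabs,enumitem,url}
\setlist[enumerate,1]{label=\textup{(\arabic*)}}

\newcommand{\sem}[1]{\llbracket #1 \rrbracket}
\newcommand{\erase}{\mathsf{erase}}
\newcommand{\fin}{\mathsf{fin}}
\newcommand{\Seq}{\mathsf{Seq}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\relay}{\mathsf{relay}}
\newcommand{\D}{\mathcal D}
\newcommand{\Dfix}{\mathcal D^{Z}_P}
\newcommand{\Dmob}{\mathcal D^{m}_P}
\newcommand{\Dall}{\mathcal D^{\mathsf{all}}_P}
\newcommand{\Act}[2]{\mathtt{act}\ #1\,{:}\,#2}
\newcommand{\If}[3]{\mathtt{if}\ #1\ \mathtt{then}\ #2\ \mathtt{else}\ #3}
\newcommand{\While}[3]{\mathtt{while}\ #1\ \mathtt{do}\ #2\ \mathtt{exit}\ #3}

\begin{document}
\pagestyle{plain}

\title{Control Messages versus Delay in the Projection of Message Sequence Chart Workflows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
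\maketitle

\begin{abstract}
Bollig, F\"ugger, and Nowak project global workflows for LLM agents to deadlock-free local programs by broadcasting branching decisions. With $n$ agents, this can cost $\Theta(n)$ control messages per event and take $\lfloor n/2\rfloor$ times longer than necessary. We obtain their correctness guarantee for finite executions at lower worst-case cost. In our time model, only local actions take time, and an agent is unresponsive during an action. Local programs may keep unbounded control state and wait on several control channels. Two control messages per event, plus one per agent, then suffice to stay within a factor $2$ of the fastest correct implementation. Any smaller factor requires $\Omega(n)$ messages per event on some workflow. A second projection uses $O(\log n)$ messages of unbounded size per event, stays within a factor $3$, and performs every event that any correct implementation can perform when fewer than $n/2$ calls never return. In the original local syntax, and without a time guarantee, $O(\log|P|)$ messages per event suffice for a workflow $P$.
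\end{abstract}

\section{Introduction}

Agents built on large language models (LLMs) spend much of their time inside model calls, tool calls, and requests to humans. The duration of a call is unpredictable, and some calls never return. Their results nevertheless decide what the other agents have to do. A coordination layer must deliver these decisions correctly. It should also use few messages and avoid making agents wait needlessly.

Bollig, F\"ugger, and Nowak~\cite{BFN} settle correctness for the ZipperGen workflow language, which is based on message sequence charts (MSCs). Their main theorem says that a workflow and its projection have the same executions once control messages are erased. They also prove deadlock-freedom. In their projection, the owner of a conditional or loop sends each decision to every agent occurring in either branch, and these agents wait for it. The theorem does not bound the resulting cost, and non-returning calls are left as future work.

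\paragraph{Contributions.}
We strengthen this theorem by bounds on messages, on time, and on the effect of non-returning calls. The results cover every well-typed workflow of~\cite{BFN} and add no agents. Table~\ref{tab:results} summarizes them. \emph{Slowdown} compares with the fastest correct implementation, separately for each execution and each choice of action durations. Communication and control computation are instantaneous, and an agent cannot react during an action. To \emph{tolerate} non-returning calls is to perform every event that some correct implementation could still perform.

\begin{table}[t]
\centering
\caption{Worst-case costs for $n$ agents. The new message bounds omit at most $n-1$ termination messages per run. The three middle rows use extended local programs.}
\label{tab:results}
\small
\begin{tabular}{@{}l@{\quad}c@{\quad}c@{\quad}c@{}}
\toprule
Projection & \shortstack{Control messages\\per event} & Slowdown & \shortstack{Non-returning\\calls tolerated}\\
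\midrule
Original~\cite{BFN} & $\Theta(n)$ & $\ge\lfloor n/2\rfloor$ & $0$\\
\midrule
Fixed dispatcher & $2$ & $2$ & $0$\\
Moving dispatcher & $O(\log n)$ & $3$ & $<n/2$\\
Forecasting & $n-1$ & $1$ & any number\\
\midrule
Original local syntax & $O(\log|P|)$ & -- & --\\
\bottomrule
\end{tabular}
\end{table}

The factor $2$ is an exact threshold: every smaller slowdown forces $\Omega(n)$ control messages per event on some workflow (Theorem~\ref{thm:threshold}). The moving dispatcher can be tuned to tolerate $t\le n-2$ calls with $O(\frac{n}{n-t}\log n)$ messages per event. This is optimal in the worst case up to a factor $O(\log^2 n)$ (Theorem~\ref{thm:tolerance}).

The three projections of our main result, Theorem~\ref{thm:main}, use local programs with unbounded control state that can wait on several control channels. The original local syntax does not suffice, as it forces slowdown $\lfloor n/2\rfloor$ on some workflow (Proposition~\ref{prop:directed}). Within that syntax, we obtain $O(\log|P|)$ messages per event and total program size $O(n+|P|\log|P|)$, compared with $O(n|P|)$ in~\cite{BFN} (Theorem~\ref{thm:syntax}).

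\paragraph{Related work.}
One line of research asks how a global specification can be implemented. For MSC specifications, Genest~\cite{Genest} adds messages between local controllers, and Abdallah et al.~\cite{AGHJ} use constraint optimization to choose which messages to add. Choreography amendment and repair also insert communications~\cite{LMZ,BB}. HasChor~\cite{HasChor} broadcasts each decision, while conclaves~\cite{Bates} confine the broadcast to a subgroup and let that subgroup reuse the decision. Bollig~\cite{Parallel} extends the theorem of~\cite{BFN} to parallel regions and retains the control broadcasts. We do not treat parallel regions. To our knowledge, none of these works bounds messages per event together with running time relative to all correct implementations.

A second line concerns the cost of synchronization. Broadcasts that announce the absence of work resemble the null messages of Chandy and Misra~\cite{CM}. Our fixed dispatcher is a classical orchestrator hosted by one of the agents; see~\cite{Accompanist} for a comparison of orchestration and choreography under network latency. Our time analysis adapts Graham's list-scheduling argument~\cite{Graham}. Salamon and Galpin~\cite{SG} study the slowdown caused by added precedence constraints, and we use their device of giving long durations to needlessly ordered tasks. Trees whose nodes migrate between processors appear in distributed counting~\cite{WW}. Our results on the original syntax rest on Kahn's determinacy principle~\cite{Kahn} and on the non-sequentiality of parallel-or~\cite{Plotkin}.

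\paragraph{Outline.}
Section~\ref{sec:examples} shows where broadcasting is wasteful. Sections~\ref{sec:global} and~\ref{sec:local} introduce workflows, implementations, and their costs. Section~\ref{sec:projection} contains the projections, Section~\ref{sec:lower} the lower bounds, and Section~\ref{sec:conclusion} the remaining questions. All proofs are in the appendix.

\section{Introductory Examples}
\label{sec:examples}

A triage agent $T$ reads tickets and involves $n-1$ experts when it finds an incident:
\begin{align*}
&\mathtt{while}\ \mathit{more}@T\ \mathtt{do}\ \{\ \Act{T}{\mathit{read}}\,;\\
&\qquad\If{\mathit{incident}@T}{\{\Act{E_1}{\mathit{check}};\dots;\Act{E_{n-1}}{\mathit{check}}\}}{\varepsilon}\\
&\}\ \mathtt{exit}\ \varepsilon
\end{align*}
A routine ticket produces three events, all on $T$. The projection of~\cite{BFN} adds $2(n-1)$ control messages. It would be enough to contact an expert when it has work to do. With many deciding agents, however, somebody must combine their decisions to see who has work, and that agent has calls of its own to make.

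In the second example, approval by either of two reviewers suffices:
\begin{align*}
&\Act{A}{\mathit{review}}\,;\ \Act{B}{\mathit{review}}\,;\\
&\mathtt{if}\ \mathit{ok}@A\ \mathtt{then}\ \{\If{\mathit{ok}@B}{\Act{C}{\mathit{deploy}}}{\Act{C}{\mathit{deploy}}}\}\\
&\phantom{\mathtt{if}\ \mathit{ok}@A\ }\mathtt{else}\ \{\If{\mathit{ok}@B}{\Act{C}{\mathit{deploy}}}{\Act{C}{\mathit{reject}}}\}
\end{align*}
The projected program of $C$ first waits for $A$. Once $B$ approves, though, every remaining execution has $C$ deploy. Thus $C$ could proceed even if the review by $A$ never returns. We will call such a step \emph{ready}.

\section{Global Workflows}
\label{sec:global}

We recall the language of~\cite{BFN} and then identify the steps that a partial execution already determines.

\subsection{Syntax}

Let $\mathscr L$ be a set of $n\ge2$ lifelines, one per agent.

\begin{definition}[Workflows~\cite{BFN}]
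Workflows are the terms
\begin{align*}
P::={}&\varepsilon\mid\mathtt{msg}\ A(\vec x)\to B(\vec y)\mid\mathtt{act}\ A:\vec y=f(\vec x)\mid P_1;P_2\mid{}\\
&\If{c@B}{P_\top}{P_\bot}\mid\While{c@B}{P_\top}{P_\bot},
\end{align*}
where the endpoints of a message are distinct. Lifeline $B$ \emph{owns} the last two constructs. The size $|P|$ is the number of syntax nodes.
\end{definition}

All workflows are assumed well typed in the sense of~\cite{BFN}. We only use that the two payloads of each message statement match. We write $\Act Af$ when arguments are irrelevant.

\subsection{Semantics}

The \emph{user letters} of a lifeline describe its sends, receives, actions, and choices. A conditional or loop contributes two choice letters $\gamma^\top,\gamma^\bot$, which record its kind, its guard, and the \emph{outcome} $\top$ or $\bot$. We call this pair a \emph{test}. An \emph{instruction} is a test or a single send, receive, or action letter.

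An \emph{MSC} consists of one finite word per lifeline, whose positions are its \emph{events}. On each channel, the $j$th send is matched with the $j$th receive. Every receive must be matched, matched payloads must agree, and the \emph{causal order} generated by local order and matching must be acyclic. An MSC is \emph{complete} if all sends are matched.

We write $|M|$ for the number of events, $N\preceq M$ for the componentwise prefix order, and $N\cdot a$ for the result of appending the letter $a$ on its lifeline. The MSCs $N\preceq M$ correspond to the causally downward closed sets of events of $M$.

\begin{definition}[Executions]
Define a set of words $\Seq(P)$ as follows. The workflow $\varepsilon$ yields the empty word, an action yields its letter, and a message yields its send followed by its receive. Sequential composition is concatenation. A conditional and a loop yield, respectively,
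\[
\gamma^\top\Seq(P_\top)\cup\gamma^\bot\Seq(P_\bot)
\qquad\text{and}\qquad
\bigl(\gamma^\top\Seq(P_\top)\bigr)^*\gamma^\bot\Seq(P_\bot).
\]
Splitting a word of $\Seq(P)$ by lifeline gives a complete MSC, called an \emph{execution}. The set of executions is $\sem P$.
\end{definition}

This is the semantics of~\cite{BFN}, presented through a sequential interpreter that is deterministic apart from the outcomes. Two tuples of user words are \emph{compatible} if, on each lifeline, one of the two sequences of outcomes is a prefix of the other.

\begin{lemma}[Outcomes Determine Executions]
\label{lem:outcomes}
Every tuple of user words is compatible with some execution. Compatible executions are equal.
\end{lemma}

\begin{definition}[Safety and Readiness]
An MSC $N$ over user letters is \emph{safe} if $N\preceq M$ for every $M\in\sem P$ compatible with $N$. An instruction is \emph{ready} at a safe $N$ if $N\cdot a$ is safe for each of its letters $a$.
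\end{definition}

\begin{lemma}[Ready Instructions]
\label{lem:ready}
Let $N$ be safe.
\begin{enumerate}
\item If an instruction of $X$ is ready at $N$, then it is the next instruction of $X$ in every execution compatible with $N$.
\item It remains ready at every safe $N'\succeq N$ with the same $X$-component.
\item No instruction is ready at $N$ if and only if $N\in\sem P$.
\item Readiness is decidable, in time polynomial in $|P|$ and $|N|$ for fixed $n$.
\end{enumerate}
\end{lemma}

\section{Distributed Agent Programs}
\label{sec:local}

We want to compare a projection with arbitrary competitors, so we describe local programs by their traces. Each ordered pair of distinct lifelines has two FIFO channels. User messages travel on the \emph{main} channel and may carry additional control data. \emph{Control messages} have arbitrary contents and may use the main channel or the \emph{side} channel. A matched send and receive must be of the same kind, user or control, and agree on their control data. The map $\erase$ removes all control events and control data.

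\begin{definition}[Distributed Programs]
A local program is a nonempty prefix-closed set of finite words, called traces, some of which are \emph{final}. It cannot dictate outcomes: $u\gamma^\top$ is a trace if and only if $u\gamma^\bot$ is. A distributed program $\D$ has one local program per lifeline. A \emph{prefix} of $\D$ is an MSC whose components are traces. A \emph{complete run} is a complete MSC whose components are final traces.
\end{definition}

\begin{definition}[Implementations]
\label{def:impl}
A distributed program $\D$ \emph{implements} $P$ if:
\begin{enumerate}
\item every $M\in\sem P$ is the erasure of a complete run;
\item the erasure of every complete run belongs to $\sem P$;
\item every prefix extends to a complete run (deadlock-freedom).
\end{enumerate}
\end{definition}

The \emph{original local syntax} of~\cite{BFN} has $\varepsilon$, sends, receives, actions, sequencing, conditionals, and loops. A conditional or loop at $A$ is guarded either by a test $c@A$ or by a receive $A(z,\kappa)\leftarrow B$. The latter takes a Boolean $z$ with control tag $\kappa$ from the named sender $B$ and branches on it. The projection $\D_P$ of~\cite{BFN} is written in this syntax. After each test, the owner sends the outcome to all other lifelines occurring in $P_\top$ or $P_\bot$. Theorem~1 and Corollary~1 of~\cite{BFN} state that $\D_P$ implements $P$.

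It turns out that no implementation can take a step before it is ready.

\begin{lemma}[No Speculation]
\label{lem:nospec}
Let $\hat N$ be a prefix of an implementation of $P$, and let $M\in\sem P$ be compatible with $\erase(\hat N)$. Then $\hat N$ extends to a complete run with erasure $M$. Consequently, $\erase(\hat N)$ is safe, and any user letter that can be appended to $\hat N$ belongs to an instruction that is ready at $\erase(\hat N)$.
\end{lemma}

We now add time. Let $\hat N$ be a prefix of $\D$, and let $S$ be a set of lifelines whose last letters are actions, regarded as still running. We call $\hat N$ \emph{$S$-quiescent} if no lifeline outside $S$ can append a letter to form another prefix. Its \emph{finished part} $\fin_S(\hat N)$ is $\erase(\hat N)$ without the running actions.

\begin{definition}[Schedules]
A \emph{scenario} $(M,\tau)$ consists of $M\in\sem P$ and a duration $\tau(e)\in[0,\infty]$ for each action event $e$. All other events have duration $0$. A \emph{schedule} of $\D$ is a prefix $\hat N$ with $\erase(\hat N)\preceq M$, together with start times $s(e)\in[0,\infty)$ such that $s(e)+\tau(e)\le s(e')$ whenever $e$ strictly precedes $e'$.

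Let $\hat N_t$ consist of the events with $s(e)\le t$. Let $S_t$ contain the lifelines that are \emph{busy} at time $t$, that is, have an action with $s(e)\le t<s(e)+\tau(e)$. The schedule is \emph{eager} if $\hat N_t$ is $S_t$-quiescent for all $t\ge0$. It is \emph{complete} if $\hat N$ is a complete run. Its \emph{makespan} is the latest finishing time of a user event, or $0$ if there is none.
\end{definition}

Programs know neither the outcomes nor the durations in advance, and they have no clocks. Let $\opt(M,\tau)$ be the infimum of the makespans of all complete schedules of all implementations of $P$.

\begin{definition}[Costs]
An implementation of $P$
\begin{itemize}
\item has \emph{overhead} $q$ if every complete run with erasure $M$ contains at most $q(|M|+n)$ control messages;
\item has \emph{slowdown} $\alpha$ if, in every scenario with finite durations, every eager schedule has makespan at most $\alpha\cdot\opt(M,\tau)$;
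\item \emph{tolerates $t$ non-returning calls} if, in every scenario with at most $t$ infinite durations, every eager schedule contains each user event that occurs in some schedule of some implementation.
\end{itemize}
\end{definition}

The next lemma ensures that the conditions on eager schedules are not vacuous.

\begin{lemma}[Eager Schedules]
\label{lem:eager}
An implementation with finite overhead has an eager schedule in every scenario. Moreover, each of its schedules with all start times $0$ extends to an eager one. If all durations are finite, every eager schedule of an implementation is complete.
\end{lemma}

\section{From Global to Distributed Programs}
\label{sec:projection}

We define three projections, state their guarantees, and then return to the original local syntax.

\subsection{Projection}

The local programs are described by \emph{reactions}. A lifeline reacts initially, after each control receive, and after each user letter. For an action, the reaction follows its return. A reaction updates the control state and produces a finite list of control messages. These are sent on side channels before the lifeline does anything else. A message to the lifeline itself is processed within the same reaction. Between reactions, a lifeline can receive from any side channel or perform its \emph{pending} instruction, if it has one.

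\paragraph{Fixed dispatcher.}
In $\Dfix$, an arbitrary lifeline $Z$ holds a \emph{dispatcher}. The dispatcher stores an initially empty MSC $N$ and at most one \emph{open order} per lifeline. In each reaction, its holder applies the following rules for as long as possible.
\begin{itemize}[leftmargin=3em]
\item[(D1)] If the holder knows that an open order was performed with letter $a$, replace $N$ by $N\cdot a$ and close the order.
\item[(D2)] If $X$ has no open order and an instruction of $X$ is ready at $N$, open an order for this instruction and send it to $X$.
\item[(D3)] If $N\in\sem P$, send $\mathsf{stop}$ to every lifeline and halt the dispatcher.
\end{itemize}
An instruction becomes pending when its order is received. After performing it, the lifeline sends $Z$ a \emph{report} containing the letter. A lifeline that has received $\mathsf{stop}$ and has nothing left to send is final; it receives and discards any further control messages. Note that $Z$ obeys orders too, so dispatching pauses while $Z$ is busy.

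\paragraph{Moving dispatcher.}
A non-returning call on $Z$ would end all dispatching. We therefore move the dispatcher away before its holder starts an action. Announcing every move to everybody would be too expensive, and a busy lifeline cannot forward messages. Reports are instead routed along a tree whose inner vertices move as well.

Fix $1\le m\le n-1$ and let $r=n-m$. The tree has \emph{posts} $1,\dots,r$. Post $1$ is the root, and the parent of post $v>1$ is $\lfloor v/2\rfloor$. Each lifeline is attached as a leaf to some post, with at most $\lceil n/r\rceil$ lifelines per post. A \emph{placement} $h$ maps posts injectively to lifelines and maps each leaf $X$ to lifeline $X$. The dispatcher maintains the current placement with a version number, and its holder is $h(1)$. Version $0$ is known to everybody.

A report now also names its lifeline and the index of its user event. Every lifeline stores all reports it has seen and the newest placement it has seen. Both are included in each message $\relay(v)$ that it sends, where $v$ is a vertex. To \emph{handle} a vertex with parent $p$, a lifeline sends $\relay(p)$ to the location of $p$ in its stored placement. Handling the root sends nothing.

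The program $\Dmob$ differs from $\Dfix$ as follows.
\begin{itemize}[leftmargin=3em]
\item[(M1)] After performing an order, $X$ stores the report and handles leaf $X$.
\item[(M2)] On receiving $\relay(v)$, a lifeline stores its contents and handles $v$.
\item[(M3)] Rule (D2) orders an action only if fewer than $m$ action orders are open.
\item[(M4)] When an action is ordered for the location of a post $v$, the dispatcher moves $v$ to a lifeline that has neither a post nor an open action order. The holder stores the new placement under the next version number and sends $\relay(u)$ to $h(u)$ for each child $u$ of $v$. If $v=1$, it then sends the dispatcher to the new $h(1)$ and stops applying the rules.
\end{itemize}
The move in (M4) is always possible: at least $r$ lifelines have no open action order, and there are only $r-1$ other posts.

\paragraph{Forecasting.}
The program $\Dall$ has no dispatcher. After a test, the owner sends the outcome to all other lifelines. Each lifeline $X$ keeps an initially empty MSC $F_X$, its \emph{forecast}. In each reaction, it extends $F_X$ by ready instructions of arbitrary lifelines for as long as possible. The $j$th test of a lifeline $Y$ is added only when $X$ knows the $j$th outcome of $Y$, and it is added with this outcome.

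If $F_X$ contains letters of $X$ that $X$ has not performed, the first of them is pending. Otherwise, a test of $X$ is pending if it is ready at $F_X$. The lifeline is final when $F_X\in\sem P$, it has performed its component of $F_X$, and it has nothing left to send.

\subsection{Correctness}

\begin{theorem}[Efficient Projection]
\label{thm:main}
Let $P$ be a well-typed workflow over $n\ge2$ lifelines, let $Z\in\mathscr L$, and let $1\le m\le n-1$. In the model of Section~\ref{sec:local}, each of $\Dfix$, $\Dmob$, and $\Dall$ implements $P$. Moreover:
\begin{enumerate}
\item $\Dfix$ has slowdown $2$. A complete run with erasure $M$ contains at most $2|M|+n-1$ control messages, each of $O(\log(2|P|))$ bits.
\item $\Dmob$ has slowdown $1+n/m$, tolerates $m-1$ non-returning calls, and has overhead $O(\frac nr\log(2r))$, where $r=n-m$. The size of its control messages is not bounded.
\item $\Dall$ has slowdown $1$, tolerates any number of non-returning calls, and sends $n-1$ one-bit control messages per choice event.
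\end{enumerate}
\end{theorem}

Table~\ref{tab:results} shows the case $m=\lceil n/2\rceil$. The proof has two parts. The first determines when a ready instruction can be left waiting.

\begin{lemma}[Quiescence]
\label{lem:quiet}
Let $\D$ be one of $\Dfix$, $\Dmob$, and $\Dall$.
\begin{enumerate}
\item The erasure of every prefix is safe.
\item Suppose that $\hat N$ is $S$-quiescent and that an instruction of a lifeline outside $S$ is ready at $\fin_S(\hat N)$. Then either $\D=\Dfix$ and $Z\in S$, or $\D=\Dmob$ and $|S|=m$.
\item Every $\emptyset$-quiescent prefix is a complete run, and every complete run erases to an execution.
\end{enumerate}
\end{lemma}

The second part shows that such waiting is the only way to fall behind a competitor. Call a time $t$ of a schedule \emph{lost} if a lifeline outside $S_t$ has an instruction that is ready at $\fin_{S_t}(\hat N_t)$.

\begin{lemma}[Delay]
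\label{lem:delay}
Let $\sigma$ and $\sigma'$ be schedules of any two implementations of $P$ in the same scenario. Suppose that the lost times of $\sigma$ form a bounded set of total length $\lambda$. Then every user event of $\sigma'$ occurs in $\sigma$ and starts there at most $\lambda$ later.
\end{lemma}

Our procedure for deciding readiness is exponential in $n$. This can be avoided if the only competitor is the original projection.

\begin{corollary}[Polynomial Dispatching]
\label{cor:poly}
There are variants of $\Dfix$ and $\Dmob$ that evaluate the conditions of \textup{(D2)} and \textup{(D3)} in time polynomial in $|P|$, $n$, and $|N|$. They implement $P$ and satisfy items~(1) and~(2) of Theorem~\ref{thm:main}, with slowdown and tolerance measured against the schedules of $\D_P$ only.
\end{corollary}

\subsection{Projection into the Original Local Syntax}

If time is disregarded, a dispatcher can follow the sequential interpreter. This requires neither side channels nor additional control state.

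Fix $Z\in\mathscr L$ and a control tag $\kappa$. Write $X!\nu$ for sending $(\nu,\kappa)$ to $X$, and $X?$ for the guard that receives such a message from $X$. If $Q$ is a conditional or loop with branches $Q_\top,Q_\bot$, let $Q[g;S_\nu]$ denote the local construct of the same kind with guard $g$ and branches $S_\top,S_\bot$.

For $X\ne Z$, the \emph{$X$-tasks} of a workflow are its outermost occurrences of messages and actions involving $X$ and of constructs owned by $X$. Set
\[
\mathsf{serve}_X(Q)=\While{Z?}{T}{\varepsilon},
\]
where $T$ is a balanced tree of conditionals guarded by $Z?$, with one leaf per $X$-task of $Q$ (and $T=\varepsilon$ if there is none). The leaf of a message or action is its letter on $X$. The leaf of a construct $R$ with guard $c@X$ is
\[
R[\,c@X;\ (Z!\nu\,;\mathsf{serve}_X(R_\nu))\,].
\]
In $\mathsf{serve}_X(P)$, each such occurrence $R$ has exactly one leaf, in one of the nested trees. The program $\mathsf{call}_X(R)$ at $Z$ sends $X$ the value $\top$, followed by the path to this leaf in that tree.

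Next, define $\mathsf{lead}$ at $Z$. It preserves $\varepsilon$ and sequencing. For a message or action, it calls the participants other than $Z$ and then performs the letter of $Z$, if any. For a construct $R$ with guard $c@X$, let
\[
\mathsf{lead}(R)=
\begin{cases}
R[\,c@Z;\ \mathsf{lead}(R_\nu)\,]&\text{if }X=Z,\\
\mathsf{call}_X(R)\,;\ R[\,X?;\ (\mathsf{lead}(R_\nu)\,;X!\bot)\,]&\text{otherwise.}
\end{cases}
\]
Lifeline $Z$ runs $\mathsf{lead}(P)$ and then sends $\bot$ to all others. Each $X\ne Z$ runs $\mathsf{serve}_X(P)$.

\begin{theorem}[Original Local Syntax]
\label{thm:syntax}
For every well-typed $P$, this program implements $P$ and has $O(n+|P|\log(2|P|))$ syntax nodes. A complete run with erasure $M$ contains at most $(\lceil\log_2|P|\rceil+3)|M|+n-1$ control messages.
\end{theorem}

\section{Lower Bounds}
\label{sec:lower}

The next two theorems apply to all implementations in the sense of Section~\ref{sec:local}, whatever their memory, computing power, and message sizes.

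\begin{theorem}[Threshold at Two]
\label{thm:threshold}
For every $n\ge2$, there is a loop-free workflow of size $O(n^2)$ over $n$ lifelines with the following property. Every implementation that has slowdown $\alpha<2$, or tolerates $n-1$ non-returning calls, has overhead at least $\lfloor n^2/4\rfloor/(4n)$.
\end{theorem}

Together with Theorem~\ref{thm:main}, this determines the optimal worst-case overhead for every slowdown $\alpha\ge1$. It is $\Theta(n)$ for $\alpha<2$ and $\Theta(1)$ for $\alpha\ge2$. The constant lower bound holds for every implementation and is noted in the proof.

\begin{theorem}[Cost of Tolerance]
\label{thm:tolerance}
For every $n\ge8$, there is a loop-free workflow of size $2^{O(n\log n)}$ over $n$ lifelines with the following property. For $7n/8\le t<n$, every implementation that tolerates $t$ non-returning calls has overhead
\[
\Omega\Bigl(\frac{n}{(n-t)\log n}\Bigr).
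\]
\end{theorem}

For smaller $t$, the moving dispatcher has overhead $O(\log n)$, which is within a logarithmic factor of the constant lower bound.

Finally, the time guarantees require the extended local programs. Call a program \emph{directed} if its final traces are exactly those without an extension, and the letters that extend a given trace are a single letter, the two letters of a test, or receives from one channel no two of which match the same send. Every program in the original local syntax is directed.

\begin{proposition}[Directed Programs Wait]
\label{prop:directed}
For every $n\ge4$, there is a loop-free workflow of size $O(n)$ over $n$ lifelines for which no directed implementation has slowdown below $\lfloor n/2\rfloor$ or tolerates one non-returning call.
\end{proposition}

\section{Conclusion}
\label{sec:conclusion}

The correctness guarantee of~\cite{BFN} does not require a broadcast per decision. With extended local programs and instantaneous communication, constant overhead is achievable exactly for slowdown at least $2$. Logarithmic overhead also allows a constant fraction of the agents to be stuck in calls.

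These are worst-case bounds. On a workflow with few decisions, the original projection can send fewer messages. Dispatchers also concentrate control traffic and add hops, which our time model does not charge. Accounting for latency and load is a natural next step. Other open points are the logarithmic gap for non-returning calls, bounded messages for the moving dispatcher, infinite executions, and the parallel regions of~\cite{Parallel}.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:outcomes} (Outcomes Determine Executions)}

Given a tuple, run the sequential interpreter. Answer the $j$th test of $X$ with the $j$th outcome of $X$ in the tuple, or with $\bot$ if there is none. Only finitely many answers are $\top$, so the interpreter terminates. The resulting execution is compatible with the tuple.

Two distinct words of $\Seq(P)$ first differ in the outcome of a test. For some $X$ and $j$, this is the $j$th test of $X$ in both words. Their executions are therefore incompatible. \qed

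\subsection{Proof of Lemma~\ref{lem:ready} (Ready Instructions)}

(1) An execution compatible with $N$ is compatible with $N\cdot a$ for some letter $a$ of the instruction. It therefore extends $N\cdot a$.

(2) Let $a$ be a letter of the instruction. An execution compatible with $N'\cdot a$ is compatible with $N'$ and with $N\cdot a$. It extends both, and hence their union $N'\cdot a$. Such an execution exists, and the union is downward closed in it. Thus $N'\cdot a$ is a safe MSC.

(3) If $N\in\sem P$, then nothing is ready by (1). Otherwise, choose a compatible execution $M$ and its word in $\Seq(P)$. Let $e$ be the first event of this word outside $N$, and let $a$ be any letter of its instruction. All tests before $e$ lie in $N$. Hence the word of any execution $M'$ compatible with $N\cdot a$ agrees with that of $M$ before $e$ and continues with $a$. Since also $N\preceq M'$, we get $N\cdot a\preceq M'$. If $e$ is a receive, its send comes earlier and lies in $N$. So $N\cdot a$ is a safe MSC, and the instruction is ready.

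(4) It suffices to decide whether an MSC $(u_X)_X$ is safe. Explore the interpreter together with one position in each $u_X$. Answer tests of $X$ according to $u_X$ until this word is exhausted, and freely afterwards. Look for an instruction that disagrees with the next letter of its word, or for termination before all words are exhausted. A partial run that finds a disagreement can be completed compatibly, as in Lemma~\ref{lem:outcomes}. Thus the search succeeds exactly when the MSC is unsafe. It has $O(|P|\prod_X(|u_X|+1))$ states. \qed

\subsection{Proof of Lemma~\ref{lem:nospec} (No Speculation)}

Let $d_X$ count choice events on $X$. Among the prefixes $\hat N'\succeq\hat N$ whose erasure is compatible with $M$, choose one that maximizes the bounded integer
\[
\textstyle\sum_X\min\{d_X(\hat N'),d_X(M)\}.
\]
Extend it to a complete run $\hat M$, and suppose that $\erase(\hat M)$ is incompatible with $M$. Add the new events in a causal order up to the first choice that breaks compatibility, and reverse the outcome of this choice. Programs cannot dictate outcomes, so the result is a prefix. It is compatible with $M$ and has a larger sum, a contradiction.

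Hence $\erase(\hat M)=M$ by Lemma~\ref{lem:outcomes}. So $\erase(\hat N)$ is downward closed in every compatible execution and is safe. For the last claim, apply this to $\hat N\cdot a$, using both letters $a$ in the case of a test. \qed

\subsection{Proof of Lemma~\ref{lem:eager} (Eager Schedules)}

Start from the given schedule, which may be empty. At time $0$, and whenever an action returns, let the lifelines that are not busy append letters for as long as possible. Take outcomes from $M$. By Lemma~\ref{lem:nospec}, each resulting prefix extends to a complete run with erasure $M$. Finite overhead bounds its size, so the construction ends with an eager schedule.

If durations are finite, an eager schedule is eventually $\emptyset$-quiescent. It then has no proper extension, and deadlock-freedom makes it a complete run. \qed

\subsection{Proof of Lemma~\ref{lem:quiet} (Quiescence)}

Invariants are proved along a linearization of the prefix. We write $E$ for the user events performed so far. For a lifeline in $S$, the reaction following its last action has not taken place.

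\paragraph{Dispatchers: invariants.}
The MSC $N$ is safe, every open order is ready at $N$, and $E$ consists of $N$ and the letters of the open orders already performed. Rule (D2) clearly preserves this. Rule (D1) preserves it by the definition of readiness and Lemma~\ref{lem:ready}(2). Appending the performed letters one at a time shows in the same way that $E$ is safe. This proves~(1).

A pending instruction can always be performed between reactions. Indeed, if it is a receive, its matching send lies in $N$, and main channels carry only user messages.

In $\Dmob$, rule (M4) ensures that no post is located at a lifeline with an open action order. The dispatcher is at $h(1)$ or on its way there.

\paragraph{Dispatchers: quiescent prefixes.}
If (D3) has been applied, then $N\in\sem P$. By Lemma~\ref{lem:ready}(3), no order is open, so $E=N$ and nothing is ready. In particular, complete runs erase to executions.

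Now let $\hat N$ be $S$-quiescent, and assume that (D3) has not been applied. For $\Dfix$, also assume $Z\notin S$. All messages produced by past reactions have been sent, because a lifeline sends them before it starts an action. Those addressed outside $S$ have been received. Each lifeline in $S$ has an open order for its running action. The dispatcher has therefore arrived at a holder outside $S$.

We claim that no $X\notin S$ has an open order. Otherwise, $X$ has received and performed the order and has created a report $\rho$. We show that the holder knows $\rho$, which contradicts (D1). For $\Dfix$ this is immediate.

For $\Dmob$, let $X=v_0,v_1,\dots,v_k=1$ be the path to the root, and let $Y_i=h(v_i)$ in the current placement. No $Y_i$ lies in $S$. Let $z_i$ be the version created by the last move of $v_i$, or $0$ if it never moved. We prove by induction on $i$:
\begin{quote}
$Y_i$ has handled $v_i$ while storing $\rho$ and a placement of version at least $z_i$.
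\end{quote}
For $i=0$, this is (M1). Assume it for $i<k$. We first find a moment at which $Y_i$ handled $v_i$ while storing $\rho$ and a version at least $z_{i+1}$.

If $z_{i+1}\le z_i$, the induction hypothesis provides one. Otherwise, $v_i$ was already at $Y_i$ when $v_{i+1}$ last moved. Rule (M4) then sent $\relay(v_i)$ with version $z_{i+1}$ to $Y_i$, which has received it and handled $v_i$. Stored reports and versions only grow, so the later of this moment and the one from the induction hypothesis is as required.

At that moment, the placement stored by $Y_i$ locates $v_{i+1}$ at $Y_{i+1}$. Hence $Y_i$ sent $\relay(v_{i+1})$ to $Y_{i+1}$, with $\rho$ and a version at least $z_{i+1}$. This message has been received, and (M2) completes the induction. For $i=k$, we obtain that the holder knows $\rho$.

Thus the open orders are exactly the running actions, and $N=\fin_S(\hat N)$. Suppose that an instruction of a lifeline outside $S$ is ready at $N$. Only (M3) can prevent (D2) from applying, so the program is $\Dmob$ and $|S|=m$. This proves~(2).

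For $S=\emptyset$, nothing would be ready at $N$, so (D3) would apply. Hence (D3) has been applied in every $\emptyset$-quiescent prefix. All lifelines are then final, and the side channels are empty. The main channels are empty because $E\in\sem P$. This proves~(3).

\paragraph{Forecasting.}
Each $F_X$ is safe and contains only outcomes that have occurred. An execution $M$ compatible with $E$ is therefore compatible with $F_X$, and $F_X\preceq M$. In particular, reactions terminate. The user word of $X$ is a prefix of its component in $F_X$, since a performed test is added in the following reaction. Hence $E\preceq M$, which proves~(1). In a complete run, every $F_X$ is an execution and thus equals $M$. Each lifeline has performed its component, so $E=M$.

Let $\hat N$ be $S$-quiescent, let $N=\fin_S(\hat N)$, and let $X\notin S$. Then $X$ knows all outcomes in $E$. We claim that $N\preceq F_X$. Otherwise, take an event $e$ of $N$ outside $F_X$ that is minimal in the causal order of $\hat N$. Let $N'$ be the erasure of its strict past. By~(1), applied to both outcomes if $e$ is a choice, the instruction of $e$ is ready at $N'$. We have $N'\preceq F_X$, with equal components on the lifeline of $e$. By Lemma~\ref{lem:ready}(2), the instruction is ready at $F_X$, so it would have been added.

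Suppose that an instruction of $X$ is ready at $N$. If $F_X$ has more letters on $X$ than $N$, this instruction is pending by Lemma~\ref{lem:ready}(1). Otherwise, it is ready at $F_X$. Since it was not added, it is a test, and again it is pending. In both cases $X$ can perform it, which contradicts quiescence. This proves~(2).

For $S=\emptyset$, it follows that $E\in\sem P$ and $F_X=E$ for all $X$. All lifelines are final and all channels are empty, which proves~(3). \qed

\subsection{Proof of Lemma~\ref{lem:delay} (Delay)}

Let $s$ and $s'$ be the start times of $\sigma$ and $\sigma'$. Let $\varphi(t)$ be the total length of the times in $[0,t]$ that are not lost in $\sigma$. The function $\varphi$ is nondecreasing and $1$-Lipschitz, and $t\le\varphi(t)+\lambda$. It suffices to show, by induction along the causal order of $\sigma'$, that each of its user events $e$ occurs in $\sigma$ with $\varphi(s(e))\le s'(e)$.

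Let $e$ lie on $X$, and let $N$ be the erasure of its strict past in $\sigma'$. By Lemma~\ref{lem:nospec}, the instruction of $e$ is ready at $N$. Each event $f$ of $N$ has finite duration and, by induction, occurs in $\sigma$ with
\[
\varphi(s(f)+\tau(f))\le s'(f)+\tau(f)\le s'(e).
\]
Let $t_0$ be the latest finishing time of these events in $\sigma$, or $0$ if there is none. Then $\varphi(t_0)\le s'(e)$.

Consider a time $t\ge t_0$ at which $e$ has not started in $\sigma$. Lifeline $X$ is not busy. The finished part of $\sigma$ is the erasure of a prefix and hence safe. It extends $N$ and has the same $X$-component. By Lemma~\ref{lem:ready}(2), the time $t$ is lost.

Since lost times are bounded, $e$ occurs in $\sigma$. All of $[t_0,s(e))$ is lost, so $\varphi(s(e))\le\varphi(t_0)\le s'(e)$. \qed

\subsection{Proof of Theorem~\ref{thm:main} (Efficient Projection)}

\paragraph{Messages.}
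Consider a prefix whose erasure is compatible with $M\in\sem P$. By Lemma~\ref{lem:ready}(1), distinct orders concern distinct events of $M$. Hence $\Dfix$ sends at most $|M|$ orders, $|M|$ reports, and $n-1$ stop messages. An order or report names one of $O(|P|)$ instructions or letters.

In $\Dmob$, there are at most $|M|$ orders, $|M|$ moves, and $|M|$ transfers of the dispatcher. A report starts one chain of relay messages, and a move starts at most $\lceil n/r\rceil+2$. Each step of a chain goes to a parent, so a chain has at most $\lfloor\log_2r\rfloor+2$ messages. The total is at most
\[
\bigl(2+(\lceil n/r\rceil+3)(\lfloor\log_2r\rfloor+2)\bigr)|M|+n-1.
\]
The bound for $\Dall$ holds by definition.

\paragraph{Correctness.}
Extend the prefix for as long as possible, taking outcomes from $M$. Its erasure stays below $M$ by Lemma~\ref{lem:quiet}(1), so the message bounds show that the extension terminates. The result is $\emptyset$-quiescent. By Lemma~\ref{lem:quiet}(3) and Lemma~\ref{lem:outcomes}, it is a complete run with erasure $M$.

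Starting from the empty prefix gives condition~(1) of Definition~\ref{def:impl}. Starting from an arbitrary prefix and a compatible $M$ gives condition~(3). Condition~(2) is part of Lemma~\ref{lem:quiet}(3).

\paragraph{Slowdown.}
Consider an eager schedule with finite durations. The actions of one lifeline never overlap, so their durations sum to at most $\opt=\opt(M,\tau)$. We bound the length $\lambda$ of the lost times by Lemma~\ref{lem:quiet}(2).

In $\Dfix$, a time is lost only while $Z$ is busy, so $\lambda\le\opt$. In $\Dmob$, a time is lost only while $m$ lifelines are busy, so $m\lambda\le n\cdot\opt$. In $\Dall$, no time is lost. Applying Lemma~\ref{lem:delay} to all complete schedules $\sigma'$ bounds the makespan by $\opt+\lambda$.

\paragraph{Tolerance.}
If at most $m-1$ durations are infinite, then eventually fewer than $m$ lifelines are busy. The lost times of an eager schedule of $\Dmob$ are therefore bounded. An eager schedule of $\Dall$ has no lost times in any scenario. In both cases, Lemma~\ref{lem:delay} gives the claim. \qed

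\subsection{Determinacy of Directed Programs}

The following is a form of Kahn's principle~\cite{Kahn}.

\begin{lemma}[Determinacy]
\label{lem:kahn}
Let $\hat N$ be a prefix and $\hat M$ a complete run of a directed program. If their erasures are compatible, then $\hat N\preceq\hat M$.
\end{lemma}

\begin{proof}
Add the events of $\hat N$ in a causal order, and assume that those added so far agree with $\hat M$. Let the next letter $a$ extend the trace $u$. Then $u$ is not final, so it is followed by a letter $b$ in $\hat M$. If $u$ has a single extension, then $a=b$. If $a$ and $b$ belong to a test, they are equal by compatibility. Otherwise, they are receives with the same index on the same channel. They match the same send and are therefore equal. \qed
\end{proof}

\subsection{Proof of Corollary~\ref{cor:poly} (Polynomial Dispatching)}

Replace ``safe'' by ``the erasure of a prefix of $\D_P$'', including in the definition of readiness. By~\cite{BFN} and Lemma~\ref{lem:nospec}, such MSCs are safe in the earlier sense. We check that Lemma~\ref{lem:ready}(1)--(3) remain true.

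Item~(1) is inherited. For~(2), take an execution compatible with $N'\cdot a$ and a complete run of $\D_P$ with this erasure. By Lemma~\ref{lem:kahn}, the run extends the prefixes that erase to $N'$ and to $N\cdot a$. Their union is a prefix with erasure $N'\cdot a$. For~(3), let $N\notin\sem P$ and extend a corresponding prefix to a complete run. The first new user event belongs to a ready instruction.

The dispatcher cases of Lemma~\ref{lem:quiet} and Theorem~\ref{thm:main} use only these properties. Lemma~\ref{lem:delay} holds when $\sigma$ belongs to one of the variants and $\sigma'$ belongs to $\D_P$. Indeed, the instruction of $e$ is then ready by definition, and the finished parts of $\sigma$ lie in the new class by Lemma~\ref{lem:quiet}(1).

It remains to decide membership of an MSC $N$ in the new class. Construct a compatible execution $M$ as in Lemma~\ref{lem:outcomes}. At most $|N|$ answers are $\top$, so $|M|=O(|P|(|N|+1))$. Insert the broadcasts to obtain the complete run $\hat M$ of $\D_P$. By Lemma~\ref{lem:kahn}, $N$ belongs to the class exactly when $N\preceq M$ and its causal past in $\hat M$ contains no further user events. This takes polynomial time. The condition of (D3) is decided through item~(3). \qed

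\subsection{Proof of Theorem~\ref{thm:syntax} (Original Local Syntax)}

For an occurrence $Q$ in $P$ and a lifeline $X\ne Z$, let the \emph{scope} of $X$ be the innermost branch of an $X$-owned construct that contains $Q$, or $P$ if there is none. Suppose that all channels are empty and every $X\ne Z$ is at the head of the $\mathsf{serve}_X$ loop of its scope. We show by induction on $Q$ that, for each word of $\Seq(Q)$, the lifelines can run through $\mathsf{lead}(Q)$, produce exactly this word of user letters, and restore this situation. Every send is immediately followed by its receive.

The cases $\varepsilon$ and sequencing are immediate. For a message or action, the calls steer the participants to their leaves. They perform their letters and return to their loop heads. For a construct owned by $Z$, no scope changes, and we apply the induction hypothesis after each test.

For a construct owned by $X\ne Z$, the call steers $X$ to its test. It sends the outcome $\nu$ to $Z$ and enters $\mathsf{serve}_X(Q_\nu)$. The induction hypothesis applies to $Q_\nu$, after which $X!\bot$ ends this inner loop. If the construct is a loop and $\nu=\top$, both lifelines return to their guards, and the argument repeats. Otherwise, both leave the construct.

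Taking $Q=P$ and adding the final messages gives a complete run for every execution. Given any prefix, choose a compatible execution and a complete run for it. By Lemma~\ref{lem:kahn}, this run extends the prefix. If the prefix is itself a complete run, the two are equal, because final traces have no extension. Thus the program implements $P$.

A call has at most $\lceil\log_2|P|\rceil+1$ messages. Each user event outside $Z$ accounts for at most one call, and each choice outside $Z$ for two more messages. There are $n-1$ final messages. For the size bound, each node of $P$ contributes at most two calls and a constant number of other nodes, and each lifeline contributes a constant number. \qed

\subsection{Forced Progress}

A lifeline is \emph{behind} at a safe MSC if, on its own and with suitable outcomes, it can perform a sequence of successively ready instructions that ends with an action.

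\begin{lemma}[Forced Progress]
\label{lem:forced}
Let $\hat N$ be an $S$-quiescent prefix of an implementation $\D$ with finite overhead. Suppose that $\D$ has slowdown $\alpha<2$ or tolerates $|S|$ non-returning calls. Then no lifeline outside $S$ is behind at $\fin_S(\hat N)$.
\end{lemma}

\begin{proof}
Suppose that $X\notin S$ is behind. Let $v$ be a witnessing word, cut after its first action $e$. We have $S\ne\emptyset$, since otherwise $\hat N$ is a complete run and nothing is ready. By Lemma~\ref{lem:ready}(2), $\erase(\hat N)\cdot v$ is safe, so it has an extension $M\in\sem P$.

Give $e$ duration $1$. Give the running actions duration $1$ in the slowdown case and $\infty$ in the tolerance case. All other durations are $0$. Starting every event of $\hat N$ at time $0$ gives a schedule $\sigma'$ of $\D$.

Take an eager schedule of $\Dall$ in this scenario. It has no lost times, so by Lemma~\ref{lem:delay} it starts all user events of $\hat N$ at time $0$. It also starts all of $v$ at time $0$. Otherwise, the first missing instruction would be ready by Lemma~\ref{lem:ready}(2), and time $0$ would be lost.

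In the tolerance case, $\sigma'$ is eager and omits $e$, a contradiction. In the slowdown case, no lifeline of $\Dall$ is busy at time $1$, so its schedule ends there and $\opt\le1$. Extend $\sigma'$ to an eager schedule by Lemma~\ref{lem:eager}. By quiescence, no new event starts before time $1$. Hence $e$ finishes at time at least $2$, again a contradiction. \qed
\end{proof}

In the next two proofs, we may assume that the overhead is finite. The workflows are loop-free, so prefixes have bounded size and every sequence of extensions terminates. The workflows have no message statements, so all messages are control messages. The action symbols $f$, $g$, and $h$ are distinct.

\subsection{Proof of Theorem~\ref{thm:threshold} (Threshold at Two)}

Use lifelines $B_1,\dots,B_k$ and $X_1,\dots,X_l$, where $k=\lfloor n/2\rfloor$ and $l=\lceil n/2\rceil$. First, every lifeline performs $f$. Then, for $i=1,\dots,k$, comes
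\[
\If{c@B_i}{\{\Act{X_1}h;\dots;\Act{X_l}h\}}{\varepsilon}.
\]
Finally, every lifeline performs $g$. Let $M$ be the execution in which all outcomes are $\bot$, so that $|M|\le3n$. All tests below are answered with $\bot$.

In any prefix with erasure below $M$, the causal past of the action $g$ on $X_j$ contains the test of every $B_i$. Otherwise, this past together with $g$ would be compatible with the execution in which only $B_i$ answers $\top$. There, the second letter of $X_j$ is $h$, contradicting Lemma~\ref{lem:nospec}. In particular, each $X_j$ receives a message, so every implementation has overhead at least $1/8$.

Now assume slowdown below $2$ or tolerance of $n-1$ calls. Let all lifelines move for as long as possible, stopping each at its first action. By Lemma~\ref{lem:forced}, all reach $f$. Call this prefix $\hat N_0$.

For each $i$ separately, extend $\hat N_0$ on $B_i$ alone until it performs $g$ or cannot move. Before $g$, it is behind, so Lemma~\ref{lem:forced} excludes the second case. Let $v_i$ be the appended word. It receives only messages sent in $\hat N_0$. Appending all the words $v_i$ simultaneously therefore gives a prefix $\hat N_1$, in which every lifeline ends with an action.

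Fix $j$ and extend $\hat N_1$ on $X_j$ alone. All outcomes are now determined, so $g$ is ready for $X_j$. By Lemma~\ref{lem:forced}, it reaches $g$. There must be a causal path from the test of each $B_i$ to this event. But only $X_j$ has received any message sent after $\hat N_0$. Hence each $v_i$ contains a send to $X_j$.

This holds for every $j$, so $\hat N_1$ contains at least $kl=\lfloor n^2/4\rfloor$ messages. By Lemma~\ref{lem:nospec}, it extends to a complete run with erasure $M$. Since $|M|+n\le4n$, the bound follows. \qed

\subsection{Proof of Theorem~\ref{thm:tolerance} (Cost of Tolerance)}

Let $k=\lfloor n/4\rfloor$, $\ell=\lceil\log_2n\rceil$, and $p=n-t$. Then $1\le p\le k/2$.

\paragraph{The workflow.}
There are $2k$ \emph{workers} and $n-2k\ge2k$ \emph{clients}. First, every lifeline performs $f$. Then comes a complete binary tree of conditionals. On every path, it tests each client once and each worker $\ell$ times, in a fixed order and with the same guards. The outcomes of a worker encode its \emph{threshold} in $\{1,\dots,2^\ell\}$.

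At a leaf, every client performs $g$. A worker performs $g$ if the number of clients that answered $\top$ is at least its threshold, and $h$ otherwise. The workflow has size $2^{O(n\log n)}$, and each execution has at most $n(\ell+2)$ events.

\paragraph{The adversary.}
We \emph{release} lifelines one at a time. An action is \emph{blocked} unless it is the first action of a released lifeline. Released clients answer $\top$, and released workers encode a threshold assigned at their release. Let $S$ be the set of lifelines that end with a blocked action. To \emph{settle} a prefix is to extend it outside $S$ until it is $S$-quiescent.

Suppose that $j$ clients are released and the released workers have thresholds $1,\dots,j'$, where $j+p\le j'\le2k$. We claim:
\begin{quote}
$(*)$\quad In a settled prefix, the lifelines outside $S$ are exactly the workers with thresholds $j+1,\dots,j'$.
\end{quote}
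For these workers, both $g$ and $h$ remain possible. By Lemma~\ref{lem:nospec}, they have not started their second action and lie outside $S$. Thus $|S|\le n-p=t$, and by Lemma~\ref{lem:forced} nobody outside $S$ is behind. It follows that every unreleased lifeline has started $f$ and every released client has started $g$. Then every worker with threshold at most $j$ has started $g$ as well. This proves $(*)$.

Order the workers and the clients by independent uniformly random permutations. Release the first $p$ workers with thresholds $1,\dots,p$ and settle. Step $j=1,\dots,k$ has two parts.
\begin{itemize}
\item[(a)] Release the next worker with threshold $j+p$ and settle. Let $W_j$ be the set of workers with thresholds $j,\dots,j+p$.
\item[(b)] Release the next client $c_j$. Let it move alone until it starts $g$ or cannot move. Then settle.
\end{itemize}
Nondeterminism is resolved by fixed rules that depend only on the history. For the solo run in (b), the rule depends only on the client's word and the contents of its incoming channels.

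The solo run must send a message to $W_j$. Otherwise, the prefix is already settled when the solo run ends. The worker with threshold $j$ is then outside $S$, contradicting $(*)$.

\paragraph{Counting messages.}
Fix $p<j\le k$. The \emph{window} of $j$ lasts from the start of step $j-p$ to the end of part (a) of step $j$. Let $x_j$ count the messages sent in this window, and let $y_j$ count those sent in the solo run of $c_j$. Let $A_j$ be the set of addressees of the solo run that $c_j$ would perform at the start of the window. Put $b=k/(2(p+1))$.

If nothing is sent to $c_j$ during the window, its actual solo run has the addressees $A_j$. Hence at least one of the following events occurs.
\begin{enumerate}
\item A message is sent to $c_j$ during the window. Given the history up to the end of the window, $c_j$ is uniform among at least $k$ clients. The probability is therefore at most $\mathbb E[x_j]/k$.
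\item We have $y_j\ge b$. The probability is at most $\mathbb E[y_j]/b$.
\item We have $|A_j|<b$ and $A_j\cap W_j\ne\emptyset$. Condition on $c_j$ and on the history before the window, which determine $A_j$. The set $W_j$ is then a uniform $(p+1)$-subset of at least $k$ workers. The probability is at most $b(p+1)/k=1/2$.
\end{enumerate}
Thus $\mathbb E[x_j]+2(p+1)\,\mathbb E[y_j]\ge k/2$.

Let $Q$ be the total number of messages. Each message lies in at most $p+1$ windows and at most one solo run. Summing over $j$ gives
\[
3(p+1)\,\mathbb E[Q]\ge\frac{k(k-p)}2,
\qquad\text{and hence}\qquad
\mathbb E[Q]\ge\frac{k^2}{24p}.
\]
Some prefix therefore contains this many messages, and it extends to a complete run. The overhead is at least $k^2/(24pn(\ell+3))=\Omega(n/(p\log n))$. \qed

\subsection{Proof of Proposition~\ref{prop:directed} (Directed Programs Wait)}

Use $k=\lfloor n/2\rfloor$ layers $\{A_i,B_i\}$, leaving one lifeline unused if $n$ is odd. Let $F_i=\Act{A_i}f;\Act{B_i}f$, and define $G_i$ in the same way with $g$. The workflow is $F_1;Q_1;\dots;Q_{k-1}$, where
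\begin{align*}
Q_i={}&\mathtt{if}\ c@A_i\ \mathtt{then}\ \{\If{c@B_i}{F_{i+1}}{F_{i+1}}\}\\
&\phantom{\mathtt{if}\ c@A_i\ }\mathtt{else}\ \{\If{c@B_i}{F_{i+1}}{G_{i+1}}\}.
\end{align*}
Let $M$ be the execution in which all outcomes are $\top$, and let $\hat M$ be a complete run of a directed implementation with erasure $M$.

By Lemma~\ref{lem:nospec}, each action of layer $i+1$ has a test of layer $i$ in its causal past. Otherwise, both of these tests could still yield $\bot$. That test follows the action of its own lifeline. Going backwards, we obtain a causal chain $e_1,\dots,e_k$ of actions, one per layer. Give them duration $1$ and all other actions duration $0$.

Start each event of $\hat M$ as early as its causal order permits. This schedule is eager: a lifeline that is neither busy nor final waits on an empty channel, and directedness leaves it no other move. The makespan is at least $k$.

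In an eager schedule of $\Dall$, time $0$ is not lost, so both actions of layer $1$ start at time $0$. Suppose that this holds for layer $i<k$. One of its actions has duration $0$, so the following test is ready and yields $\top$ at time $0$. Both actions of layer $i+1$ are then ready and start at time $0$. Hence $\opt\le1$, and the slowdown is at least $k$.

Finally, give $e_1$ infinite duration and all other actions duration $0$. Starting all events of $\hat M$ that are not strictly after $e_1$ at time $0$ gives an eager schedule without $e_2$. By the preceding argument, an eager schedule of $\Dall$ contains $e_2$. So the directed implementation does not tolerate one non-returning call. \qed

\end{document}
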